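\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[RANDOM MATRICES WITH MANY IMAGINARY UNITS]{ON THE LIMIT OF EXTREME EIGENVALUES OF RANDOM MATRICES WITH MANY IMAGINARY UNITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Bai and Hu extended the Bai--Yin theorem to quaternion Hermitian matrices, using the multiplicativity of the quaternion norm. Numbers with any number $m$ of anticommuting imaginary units have the same property. We study $n\times n$ Wigner matrices with such entries, where the real part is Gaussian with variance $r^2$ and the imaginary part is isotropic Gaussian with total variance $s^2$. Put $\sigma^2=r^2+s^2$. The semicircle law holds for every sequence $m=m_n$, but the largest eigenvalue tends to $2\sigma$ for all $r,s$ if and only if $m/n\to0$. If $m/n\to\infty$ and $m\le n^2/(\log n)^7$, it tends almost surely to $r+s+\sigma^2/(r+s)$, which equals $3\sigma/\sqrt2$ when $r=s$. This range is optimal up to the logarithm: if $m/n^2\to\infty$ and $rs>0$, the lower limit is strictly larger.
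\end{abstract}
\maketitle

\section{Introduction}

Wigner modelled the Hamiltonian of a heavy nucleus by a large random Hermitian matrix, and Dyson \cite{Dy} showed that the symmetries of the system decide whether the entries should be real, complex or quaternion. These three kinds of numbers have $0$, $1$ and $3$ imaginary units. The limits of the extreme eigenvalues are the same in the three cases. In this paper we find how many imaginary units are needed to change these limits, and what the new limits are.

We first describe the entries. Let $\gamma_0,\gamma_1,\dots,\gamma_m$ be anticommuting Hermitian unitaries on a space $\mathcal S$ of dimension $2^{\lfloor (m+1)/2\rfloor}\le2^m$. The imaginary units are $i\gamma_1,\dots,i\gamma_m$, and $\gamma_0$ is auxiliary. For $v\in\mathbb R^m$ write $\gamma(v)=\sum_{a=1}^m v_a\gamma_a$. We consider the numbers
$$x=v_0+i\gamma(v),\qquad v_0\in\mathbb R,\quad v\in\mathbb R^m .$$
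They satisfy
\begin{equation}\label{mult}
x^*x=xx^*=v_0^2+|v|^2 .
\end{equation}
So each is a multiple of a unitary, and the norm of a product is the product of the norms.

\begin{remark}
For $m=1$ and $m=3$ the irreducible blocks of $x$ are complex numbers and quaternions. In general $\gamma_1,\dots,\gamma_m$ have at most two irreducible representations, exchanged by $v\mapsto-v$. Our imaginary parts will be symmetrically distributed, so by the concentration inequality \eqref{conc} below the results do not depend on the choice of representation.
\end{remark}

The empirical spectral distribution (ESD) of a Hermitian matrix is the uniform measure on its eigenvalues. For a real Wigner matrix with variance $\sigma^2$, divided by $\sqrt n$, the ESD tends to the semicircle law $\nu_\sigma$ on $[-2\sigma,2\sigma]$ \cite{Wi}. Bai and Yin \cite{BY} found the exact moment conditions under which the extreme eigenvalues tend to $\pm2\sigma$. Yin, Bai and Hu proved both results for quaternion entries \cite{YBH1,YBH2}. Their moment estimate in \cite{YBH2} uses the algebra only through the multiplicativity of the norm. By \eqref{mult} it therefore applies to every fixed $m$, and the bound it gives for the normalized trace does not involve $m$. Other ensembles over Clifford algebras and octonions were studied by Bakry and Zani \cite{BZ} and by Forrester \cite{Fo}.

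Two earlier results bear directly on growing $m$. Bandeira and Ding \cite{BD}, following Bandeira and van Handel \cite{BvH}, bounded the norm of a matrix with independent bounded blocks. For entries of constant modulus $\sigma$, their theorem gives $2\sigma+o(1)$ when $m=o(n)$, and the diverging bound $O(\sigma\sqrt{m/n})$ when $m/n\to\infty$. (The same range of dimensions, $e^{o(n)}$, appears in the strong convergence theorem of Chen, Garza-Vargas and van Handel \cite{CGH}, which concerns a fixed number of Gaussian matrices.) At the other extreme, Shlyakhtenko \cite{Sh} studied the deterministic Hermitian matrix built from $n^2$ anticommuting generators. He showed that its norm is $\sqrt{4-3/n}$. He also showed that several such matrices do not converge strongly, by evaluating quadratic polynomials on a vacuum vector. Our lower bounds use the same mechanism.

We show that a single Wigner matrix can already have outliers when $m$ is a small multiple of $n$. Our main result is the exact limit of the extreme eigenvalues in almost the whole range between $m\approx n$ and $m\approx n^2$. Most of the work is in the upper bound, which must be free of the dimension $2^{m/2}$ of the entries.

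\section{Main theorems}

Fix $r\ge0$ and $s>0$, and let $m=m_n\ge1$. Let $X_n=n^{-1/2}(x_{jk})_{j,k\le n}$, where $x_{jj}=0$ and
$$x_{jk}=x_{kj}^*=r\,a_{jk}+is\,\gamma(v_{jk}),\qquad j<k .$$
Here the $a_{jk}\sim N(0,1)$ and the $v_{jk}\sim N(0,m^{-1}I_m)$ are all independent. The joint law for different $n$ is arbitrary. Put
$$\sigma^2=\E\|x_{12}\|^2=r^2+s^2,\qquad \lambda_*=r+s+\frac{\sigma^2}{r+s}.$$
Since $-X_n$ has the same law as $X_n$, each statement on the largest eigenvalue has a counterpart for the smallest.

\begin{thm}\label{th1}
For every sequence $m_n$, the ESD of $X_n$ tends to $\nu_\sigma$ almost surely (a.s.). The relation $\lmax(X_n)\to2\sigma$ a.s.\ holds for all $r\ge0$, $s>0$ if and only if
$$m/n\to0 .$$
More precisely, suppose that $\liminf m/n\ge c\in(0,\infty]$ and that $\theta=r+s/(1+\sqrt{2/c})$ exceeds $\sigma$. Then
\begin{equation}\label{low}
\liminf_{n\to\infty}\lmax(X_n)\ge\theta+\sigma^2/\theta>2\sigma\quad a.s.
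\end{equation}
\end{thm}

The sufficiency of $m/n\to0$ is essentially contained in \cite{BD}. We include a short proof for our model. The next theorem is the main result.

\begin{thm}\label{th2}
If $m\le n^2/(\log n)^7$ for large $n$, then $\limsup\|X_n\|\le\lambda_*$ a.s. If in addition $m/n\to\infty$, then
$$\lmax(X_n)\to\lambda_*,\qquad\lambda_{\min}(X_n)\to-\lambda_*\quad a.s.$$
\end{thm}

We have $2\sigma\le\lambda_*\le3\sigma/\sqrt2$, with equality on the left only for $r=0$ and on the right only for $r=s$. Thus in this range the real part and the imaginary part each obey the Bai--Yin law, but their sum does not. The upper restriction on $m$ is needed, apart from the logarithm.

\begin{thm}\label{th3}
Suppose that $r>0$ and $m/n^2\to\infty$. Define $z_*>2r$ by
$$\int_{2r}^{z_*}\Big(y+\sqrt{y^2-4r^2}\Big)\,dy=4s^2 .$$
Then $\liminf\lmax(X_n)\ge z_*>\lambda_*$ a.s.
\end{thm}

We do not determine the limit when $m/n$ tends to a positive constant, or when $m>n^2/(\log n)^7$.

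\begin{remark}
If $m/n\to\infty$, Theorems \ref{th2} and \ref{th3} also hold when the $a_{jk}$ are random signs and the $v_{jk}$ are uniform on the unit sphere. Indeed, the real part then enters the proofs only through \eqref{D}. Replacing $v_{jk}$ by $v_{jk}/|v_{jk}|$ changes $X_n$ in norm by at most $s\big(\frac2n\sum_{j<k}(|v_{jk}|-1)^2\big)^{1/2}$, which has mean $O(\sqrt{n/m})$ and is concentrated as in \eqref{conc}. For $r=s=1/\sqrt2$ the off-diagonal entries are then unitary, and the limit in Theorem \ref{th2} is $3/\sqrt2$.
\end{remark}

\section{Sufficiency in Theorem \ref{th1} and the upper bound in Theorem \ref{th2}}

By scaling we take $s=1$, and we write $X=X_n=D+\Gamma$, where $D$ is the real part. By \cite{Wi,BY} and Gaussian concentration, almost surely
\begin{equation}\label{D}
\text{the ESD of $D$ tends to $\nu_r$,}\qquad \|D\|\to2r .
\end{equation}
Except in Subsection \ref{suff}, we condition on $D$ and treat it as a deterministic sequence satisfying \eqref{D}.

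For $\alpha=(j,k)$ with $j<k$, let $T_\alpha=i(E_{jk}-E_{kj})/\sqrt n$, where the $E_{jk}$ are the matrix units. Omitting tensor signs, we have
$$\Gamma=\sum_{a=1}^mA_a\gamma_a,\qquad A_a=\frac1{\sqrt m}\sum_\alpha g_{\alpha a}T_\alpha,$$
with independent standard Gaussian $g_{\alpha a}$. The law of $\Gamma$ is invariant under real orthogonal conjugation. So we may assume $D={\rm diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n$.

The bound $\|Y\|^2\le\sum_{j,k}\|Y_{jk}\|^2$ shows that $g\mapsto X$ is $\sqrt{2/(nm)}$-Lipschitz for the operator norm. Hence
\begin{equation}\label{conc}
\Prob\big(|\lmax(X)-\E\lmax(X)|>t\big)\le2e^{-nmt^2/4}.
\end{equation}
The same holds for $\tr f(X)$ when $f$ is $1$-Lipschitz. Here and below $\tr$ is the normalized trace.

Let $\mu_k$ be the moments of $\nu_\sigma$. Let $G(z)=\sum_k\mu_kz^{-k-1}$ and $G_0(z)$ be the Stieltjes transforms of $\nu_\sigma$ and $\nu_r$. For $\theta\ge\sigma$,
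\begin{equation}\label{G}
G(\theta+\sigma^2/\theta)=G_0(\theta+r^2/\theta)=1/\theta .
\end{equation}
Taking $\theta=r+1$ gives
\begin{equation}\label{star}
\lambda_*=2r+2G(\lambda_*).
\end{equation}
The upper bound and the lower bound will both lead to this equation.

\subsection{Some knowledge of Clifford algebras}

Let $\mathcal A$ be the algebra generated by $\gamma_1,\dots,\gamma_m$. The monomials $\gamma_{a_1}\cdots\gamma_{a_k}$, $a_1<\dots<a_k$, form a basis, and this defines the degree of an element of $M_n(\mathcal A)$. For $Y\in M_n(\mathcal A)$ put
$$\wt Y=\gamma_0Y\gamma_0,\qquad\tau(Y)=\frac1n\sum_jY_{jj},\qquad\tau_0(Y)=\frac{\tau(Y)+\tau(\wt Y)}2,$$
and define $Y^\tp$ by $(Y^\tp)_{jk}=Y_{kj}$. The maps $\tau$ and $\tau_0$ are positive and take values in $\mathcal A$. If $A$ has scalar entries, then $\tau(AY)=\tau(YA)$. Since $\wt X=D-\Gamma$, both $\|D\|$ and $\|\Gamma\|$ are at most $\|X\|$.

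The norm $\|Y\|_\tau=\|\tau(Y^*Y)\|^{1/2}$ satisfies
\begin{equation}\label{CS}
\|\tau(Y^*Z)\|\le\|Y\|_\tau\|Z\|_\tau,\qquad\|Y^\tp\|_\tau=\|Y\|_\tau .
\end{equation}
Direct computation, together with $(y-z)^*(y-z)\le2y^*y+2z^*z$, gives
\begin{gather}
\sum_\alpha T_\alpha YT_\alpha=\tau(Y)-\frac{Y^\tp}n,\qquad
\sum_\alpha T_\alpha YT_\alpha\le2\tau(Y)\ \text{ if }Y\ge0,\label{T1}\\
\sum_\alpha\tau(T_\alpha Y)^*\tau(T_\alpha Y)\le\frac2{n^2}\,\tau(Y^*Y).\label{T2}
\end{gather}

We use the Clifford derivatives and the number operator (see \cite{Gr}):
$$\partial_aY=\tfrac12(\gamma_aY-\wt Y\gamma_a),\qquad N_a=\gamma_a\partial_a,\qquad N=\sum_aN_a .$$
Thus $N_a$ is the projection on the monomials containing $\gamma_a$, and $N$ multiplies a monomial by its degree. One checks that $\|\partial_aY\|\le\|Y\|$ and
\begin{equation}\label{leib}
\partial_a(YZ)=(\partial_aY)Z+\wt Y\partial_aZ,\qquad(\partial_aY)\gamma_a=-N_a\wt Y .
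\end{equation}
The next lemma is a Clifford version of the Bernstein--Markov inequalities on the discrete cube; compare \cite{EI}.

\begin{lemma}\label{markov}
If $Y$ has degree at most $k$, then $\|NY\|\le k^2\|Y\|$ and
$$\Big\|\sum_a(\partial_aY)^*\partial_aY\Big\|\le3k^2\|Y^*Y\|,\qquad
\Big\|\sum_a\partial_aY(\partial_aY)^*\Big\|\le3k^2\|YY^*\| .$$
The last two inequalities remain true if $\tau$ is applied inside the norms on both sides.
\end{lemma}

\begin{proof}
Conjugation by the Hermitian unitary $U_a=i\gamma_a\gamma_0$ changes the sign of $\gamma_a$ and fixes the other generators of $\mathcal A$. So $N_aY=(Y-U_aYU_a)/2$. For $t\in[-1,1]$ the map $t^N$ is the composition of the maps $Y\mapsto\frac{1+t}2Y+\frac{1-t}2U_aYU_a$, and hence it contracts both $\|\cdot\|$ and $\|\cdot\|_\tau$. The polynomial $t\mapsto t^NY$ has degree at most $k$, and its derivative at $1$ is $NY$. Markov's inequality for polynomials, applied after composing with a linear functional, gives
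$$\|NY\|\le k^2\|Y\|,\qquad \|NY\|_\tau\le k^2\|Y\|_\tau .$$

Next, $(\partial_aY)^*\partial_aY=(N_aY)^*N_aY$, and expanding the right side gives
$$2\sum_a(N_aY)^*N_aY=Y^*NY+(NY)^*Y-N(Y^*Y).$$
Since $Y^*Y$ has degree at most $2k$, this has norm at most $6k^2\|Y^*Y\|$. The version with $\tau$ follows in the same way from \eqref{CS} and $\tau N=N\tau$. Finally, by \eqref{leib}, $\partial_aY(\partial_aY)^*=(N_aZ)^*N_aZ$ with $Z=\wt Y^*$. This reduces the last inequality to the previous one.
\end{proof}

\begin{lemma}\label{transp}
We have $\|(X^k)^\tp\|\le C_k\|X\|^k$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $Z=(X^{k-1})^\tp$. Since $A_a^\tp=-A_a$,
$$(X^k)^\tp=ZD-\sum_a\gamma_aZA_a=ZD-\wt Z\Gamma-2\sum_a(\partial_aZ)A_a .$$
The matrix $\sum_aA_a^2$ is the value of $t^N(\Gamma^2)$ at $t=0$, so its norm is at most $\|X\|^2$. By Lemma \ref{markov} and the Cauchy--Schwarz inequality, the last sum has norm at most $\sqrt3\,k\|Z\|\|X\|$. The claim follows by induction.
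\end{proof}

\subsection{Some auxiliary lemmas}

\begin{lemma}\label{wick}
There are real numbers $c_{k,j}$, determined by $D$ and bounded for each fixed $k$, such that $n^{-1}\sum_jc_{k,j}\to\mu_k$ and the following holds. Fix $k_1,\dots,k_t$, and let $Z_1,\dots,Z_t$ be nonrandom contractions on $\mathcal S$, which may depend on the summation indices. Then, uniformly in $m$ and in the $Z_i$,
$$\sum_{j_1,l_1,\dots,j_t,l_t}\Big\|\E\prod_{i=1}^t\big((X^{k_i})_{j_il_i}Z_i\big)-\prod_{i=1}^t\big(\delta_{j_il_i}c_{k_i,j_i}Z_i\big)\Big\|=O(n^{t-1}).$$
The same is true for $X$ with its first two rows and columns deleted.
\end{lemma}

\begin{proof}
Expand the product as a sum over $t$ walks, in which a factor $D$ stays at a vertex and a factor $\Gamma$ crosses an edge. By Wick's formula, the $\Gamma$-steps, say $2p$ in number, are paired so that paired steps cross the same edge. For given walks and a given pairing, the term is $O(n^{-p})$ times an average of contractions.

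The graph with one edge for each pair has at most $t$ components, so it has at most $p+t$ vertices. Graphs with fewer vertices contribute $O(n^{t-1})$ in total. If there are $p+t$ vertices, the graph consists of $t$ disjoint trees and each walk goes once around its own tree. Removing leaves one at a time and using $\E\Gamma_{jl}\Gamma_{lj}=1/n$, we see that each walk gives a scalar. Dropping the requirement that the vertices be distinct costs another $O(n^{t-1})$.

Let $c_{k,j}$ be the resulting sum over trees for a walk of length $k$ from $j$. Splitting the walk at its returns to the root shows that the formal series $h_j=\sum_kc_{k,j}z^{-k-1}$ satisfy $h_j=(z-d_j-n^{-1}\sum_lh_l)^{-1}$. By \eqref{D}, their average converges coefficientwise to the unique formal solution of $h=G_0(z-h)$. This solution is $G$, by \eqref{G}.
\end{proof}

The case $t=1$ gives $\|\E\tau(X^k)-\mu_k\|\to0$. Together with the concentration of $\tr f(X)$, this proves the semicircle law in Theorem \ref{th1}.

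Write $[Y]_t=(\E\|Y\|^t)^{1/t}$. For a finite family $B=(B_\beta)$ in $\mathcal A$, put
$$S(B)=\max\Big(\Big\|\sum_\beta B_\beta^*B_\beta\Big\|,\Big\|\sum_\beta B_\beta B_\beta^*\Big\|\Big)^{1/2}.$$

\begin{lemma}\label{gauss}
Let $q\ge m$ and $1\le t\le q$. Let $F$ and $B_\beta$ be $\mathcal A$-valued polynomials in a standard Gaussian vector $g=(g_\beta)$, where each $B_\beta$ has degree less than $k$ in $g$. Put $\delta(B)=\sum_\beta(g_\beta B_\beta-\partial B_\beta/\partial g_\beta)$. Then, for an absolute constant $C$,
$$[F-\E F]_t\le C\sqrt q\,[S(\nabla F)]_t,\qquad[\delta(B)]_t\le Ck\sqrt q\,[S(B)]_t .$$
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$, and write $g'\cdot B=\sum_\beta g'_\beta B_\beta$. For fixed $B$, \cite[Theorem 1.5]{Tr} states that
$$\Prob(\|g'\cdot B\|\ge x)\le2\dim\mathcal S\cdot e^{-x^2/(2S(B)^2)} .$$
Hence $[g'\cdot B(g)]_t\le C\sqrt q\,[S(B)]_t$. The first claim now follows from the Maurey--Pisier inequality $[F-\E F]_t\le\frac\pi2[g'\cdot\nabla F(g)]_t$ \cite[Theorem 2.2]{Pi}.

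For the second claim, consider
$$H(\phi)=(g'\cos\phi-g\sin\phi)\cdot B(g\cos\phi+g'\sin\phi).$$
This is a trigonometric polynomial of degree at most $k$, and $[H(\phi)]_t$ does not depend on $\phi$. Bernstein's inequality, which extends to Banach spaces by duality, gives $[H'(0)]_t\le k[H(0)]_t$. It remains to note that $\E(H'(0)\mid g)=-\delta(B)$.
\end{proof}

\begin{lemma}\label{bulk}
Suppose that $q\ge m$, $q\to\infty$, $q=o(n^2)$ and $\Lambda=[X]_q\ge1$. Then $[\tau(X^k)-\mu_k]_{q/k}=o(\Lambda^k)$ for each fixed $k\ge1$.
\end{lemma}

\begin{proof}
Let $F=\tau(X^k)$. The identity $\tau(YT_\alpha Z)=-\tau(T_\alpha Y^\tp Z^\tp)$ gives
$$\frac{\partial F}{\partial g_{\alpha a}}=-\frac1{\sqrt m}\sum_{j+l=k-1}\tau\big(T_\alpha(X^j)^\tp\gamma_a(X^l)^\tp\big).$$
By \eqref{T2} and Lemma \ref{transp}, $S(\nabla F)\le C_k\|X\|^{k-1}/n$. Now apply Lemma \ref{gauss} and $\|\E F-\mu_k\|\to0$.
\end{proof}

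\subsection{The proof of sufficiency in Theorem \ref{th1}}\label{suff}

In this subsection the expectation includes the real part. Let $W$ be the real symmetric matrix with zero diagonal and independent $N(0,1/n)$ entries above it. For even $q$, expand $\E\tr X^q$ over closed walks and Wick pairings. Each term has modulus at most $\sigma^qn^{-q/2}$, which is the corresponding term for $\sigma W$. Therefore
$$\E\tr X^q\le\sigma^q\,\E\tr W^q\le\sigma^q\big(2+o(1)+C\sqrt{q/n}\big)^q .$$
If $m/n\to0$, choose $q=o(n)$ with $(m+\log n)/q\to0$. Since $\|X\|^q\le n2^m\tr X^q$, the probabilities $\Prob(\|X\|\ge2\sigma+\delta)$ are summable for every $\delta>0$. With the semicircle law, this gives $\lmax(X)\to2\sigma$ a.s.

\subsection{The proof of the upper bound in Theorem \ref{th2}}

The previous subsection covers those $n$ for which $m<\sqrt n$. So assume $\sqrt n\le m\le n^2/(\log n)^7$, and put
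$$q=2\lceil m(\log n)^{5/4}\rceil,\qquad\Lambda=[X]_q .$$
By the Borel--Cantelli lemma it suffices to show that $\limsup\Lambda\le\lambda_*$. Suppose instead that $\Lambda\ge\lambda$ along a subsequence, for a constant $\lambda>\lambda_*$. We work along this subsequence. By \eqref{star} there is a constant $\eta>0$ such that
\begin{equation}\label{gap}
\frac{2r}\Lambda+2\sum_{k\ge0}\frac{\mu_k}{\Lambda^{k+2}}=\frac{2r+2G(\Lambda)}\Lambda\le1-4\eta .
\end{equation}
Define
$$M_j=\|\tau_0(|X|^j)\|,\qquad u_j=\Lambda^{-j}[M_j]_{q/j}\quad(1\le j\le q),\qquad u_0=1 .$$
Then $\|\tau(X^j)\|\le\|\tau(|X|^j)\|\le2M_j$. Since $M_{j+1}\le\|X\|M_j$, H\"older's inequality shows that $u_j$ is nonincreasing.

We shall first derive a recursion for $u_j$ from the anticommutation relations. The recursion shows that $u_j$ falls to about $n^{-2}$ within $O(\log n)$ steps. This is small enough to control the trace moment of order $q$.

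\medskip\noindent{\bf Step 1: an exact identity.}
Let $j$ be even, $P=X^{j-1}$ and $y_k=\tau(X^k)$. Since $D$ has scalar entries,
$$\tau(\Gamma P)=\tau(X^j)-\tau(DP)=\tau(P\Gamma).$$
On the other hand, $2\sum_a\tau(A_a\partial_aP)=\tau(\Gamma P)+\tau(\wt P\,\wt\Gamma)$. Hence
$$\tau_0(X^j)-\tau_0(DP)=\sum_{\alpha,a}g_{\alpha a}B_{\alpha a},\qquad B_{\alpha a}=\frac1{\sqrt m}\tau(T_\alpha\partial_aP).$$
(This is a Clifford form of the trace identity in Rosset's proof of the Amitsur--Levitzki theorem \cite{Ro}.) By \eqref{T1},
$$\sum_{\alpha,a}\frac{\partial B_{\alpha a}}{\partial g_{\alpha a}}=\frac1m\sum_{k+l=j-2}\sum_a\partial_a\Big(y_k\gamma_ay_l-\frac1n\tau\big((X^k)^\tp\gamma_aX^l\big)\Big).$$
Evaluating the first term by \eqref{leib}, we obtain
\begin{equation}\label{id}
\begin{split}
\tau_0(X^j)={}&\tau_0(DP)+\sum_{k+l=j-2}\Big(\wt y_ky_l-\frac{(N\wt y_k)y_l+\wt y_kNy_l}m\Big)\\
&-\frac1{nm}\sum_{k+l=j-2}\sum_a\partial_a\tau\big((X^k)^\tp\gamma_aX^l\big)+\delta(B).
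\end{split}
\end{equation}

\medskip\noindent{\bf Step 2: the recursion.}
Fix an even integer $K$, and let $j$ be even with $2K+4\le j=O(\log n)$. We apply $\Lambda^{-j}[\,\cdot\,]_{q/j}$ to \eqref{id} and use H\"older's inequality on each term. All the $o(1)$ terms below are uniform in $j$.

Splitting $D$ and $P$ into positive and negative parts gives $\pm\tau(DP)\le\|D\|\tau(|P|)$. So the first term contributes at most $\|D\|\Lambda^{-1}u_{j-1}$.

For $k\le K$ and $l=j-2-k$, the sum $\wt y_ky_l+\wt y_ly_k$ differs from $2\mu_k\tau_0(X^l)$ by at most $4\|y_k-\mu_k\|M_l$ in norm. By Lemma \ref{bulk}, it contributes at most $(2\mu_k\Lambda^{-k-2}+o(1))u_l$. When $k,l>K$ we use only $\|\wt y_ky_l\|\le4M_kM_l$. For all $k,l$, Lemma \ref{markov} bounds the terms containing $N$ by $4j^2m^{-1}M_kM_l=o(1)M_kM_l$.

By \eqref{CS}, $\|\tau((X^k)^\tp\gamma_aX^l)\|\le2(M_{2k}M_{2l})^{1/2}$. One of $2k$, $2l$ is at least $j-2$. So the double sum in \eqref{id} contributes at most $2jn^{-1}\sqrt{u_{j-2}}$.

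Finally, \eqref{T2} and Lemma \ref{markov} give
$$S(B)^2\le\frac{6j^2}{mn^2}\|\tau(P^2)\|\le\frac{12j^2}{mn^2}M_{2j-2}.$$
By Lemma \ref{gauss}, $\delta(B)$ contributes at most $Cj^2n^{-1}\sqrt{q/m}\,\sqrt{u_{2j-2}}$. The factor $1/m$ here is what offsets the dimension of $\mathcal S$.

We add these bounds and use \eqref{gap}, the monotonicity of $u_j$, and $\Lambda\ge2$. For large $n$ this gives
\begin{equation}\label{rec}
u_j\le(1-3\eta)u_{j-K-2}+3\sum_{K<k<j/2}u_ku_{j-2-k}+\frac{Cj^2}n\sqrt{\frac qm}\,\sqrt{u_{j-K-2}} .
\end{equation}

\medskip\noindent{\bf Step 3: decay of $u_j$.}
We choose the constants in the following order. Take $\rho_0\in(1/2,1)$ with $\rho_0>2\sigma/\lambda$. Take an even $K\ge10^5/\eta$ such that $(2\sigma/\lambda)^j<\rho_0^j/j^2$ for all $j\ge K$. Then take $\rho\in(\rho_0,1)$ and $K_1\ge2K+4$ such that
\begin{equation}\label{rho}
(1-2\eta)\rho^{-K-2}\Big(\frac j{j-K-2}\Big)^2\le1-\eta\qquad(j\ge K_1).
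\end{equation}
Let $p=O(\log n)$ be the least even integer with $\rho^p\le n^{-2}$. Put $\varepsilon=C_1p^4q/(mn^2)$, where the constant $C_1\ge1$ is so large that the last term of \eqref{rec} is at most $\eta u_{j-K-2}+\eta\varepsilon/2$ for $j\le p$. By the assumption on $m$,
\begin{equation}\label{qe}
q\varepsilon=O\big(m(\log n)^{13/2}/n^2\big)\to0 .
\end{equation}
We claim that, for large $n$,
$$u_j\le b_j:=\rho^j/j^2+\varepsilon\qquad\text{for all even $j$ with }K\le j\le p .$$

For $j\le K_1$ this follows from Lemma \ref{bulk} and $\mu_j\le(2\sigma)^j$. Let $j>K_1$, and suppose that the claim holds below $j$. By monotonicity, $u_k\le8b_k$ for all $K\le k<j$, even or odd. If $K<k<j/2$ and $l=j-2-k$, then $l\ge\max(k,j/4)$, and so $b_kb_l\le(64k^{-2}+\varepsilon)b_j$. The middle term of \eqref{rec} is therefore at most
$$192(64/K+p\varepsilon)b_j\le\eta b_j/2 .$$
With \eqref{rho} we get $u_j\le(1-2\eta)b_{j-K-2}+\eta b_j\le b_j$, which proves the claim. In particular,
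\begin{equation}\label{small}
\sum_{K<k<p}u_k\le\frac8K+o(1),\qquad qu_p\le2q\varepsilon\to0 .
\end{equation}

\medskip\noindent{\bf Step 4: the moment of order $q$.}
Let $\Lambda_0=(\E\tr X^q)^{1/q}$. Then $(n2^m)^{-1/q}\Lambda\le\Lambda_0\le\Lambda$, so $(\Lambda/\Lambda_0)^{p+2}\to1$ by the choice of $q$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\Lambda_0^q=\E\tr DX^{q-1}+\sum_{k+l=q-2}\E\tr\Phi(X^k)X^l,
\end{equation}
where $\Phi(Y)=m^{-1}\sum_{\alpha,a}T_\alpha\gamma_aYT_\alpha\gamma_a$. By the spectral theorem,
$$\tr\Phi(X^k)X^l=\sum_{x,y}w(x,y)x^ky^l,$$
where $x,y$ run over the eigenvalues of $X$ and $w$ is symmetric and nonnegative. So the terms of the sum in \eqref{ibp} are symmetric in $k$ and $l$. Each is at most $e_k=\E\tr\Phi(|X|^k)|X|^{q-2-k}$. The sequence $e_k$ is convex and symmetric, so $e_k\le e_p$ for $p\le k\le q-2-p$.

By the inequality in \eqref{T1} we have $\|\Phi(|X|^k)\|\le4M_k$, and H\"older's inequality gives
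$$e_k\le4u_k\Lambda^k\Lambda_0^{q-2-k}.$$
For $k\le K$ we use instead the identity in \eqref{T1} with Lemmas \ref{transp} and \ref{bulk}. These give
$$\E\tr\Phi(X^k)X^{q-2-k}\le\big(\mu_k+o(\Lambda^k)\big)\Lambda_0^{q-2-k}.$$
Dividing \eqref{ibp} by $\Lambda_0^q$, we find
$$1\le(1+o(1))\Big(\frac{2r}\Lambda+2\sum_{k\le K}\frac{\mu_k}{\Lambda^{k+2}}+\frac8{\Lambda^2}\sum_{K<k<p}u_k+\frac{4qu_p}{\Lambda^2}\Big)+o(1).$$
By \eqref{gap} and \eqref{small}, the right side is at most $1-4\eta+16/K+o(1)$, which is less than $1$ for large $n$. This contradiction proves the upper bound.

\section{Necessity in Theorem \ref{th1} and the lower bounds}

We keep the conventions of Section 3. By \eqref{conc}, to prove $\liminf\lmax(X)\ge z$ a.s.\ it is enough to show that $\Prob(\lmax(X)>z-\delta)$ stays away from zero for each $\delta>0$.

\subsection{The proof of \eqref{low}}

Fix $0<\kappa<1/(1+\sqrt{2/c})$ with $r+\kappa>\sigma$. We shall construct a test vector supported on the first two rows, for which the variance of these rows appears multiplied by $1+\kappa^2$.

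By \eqref{D}, $d_1,d_2\to2r$. So, up to an error whose norm tends to zero in probability, $X$ equals
$$X^\circ=\begin{pmatrix}2rI_2&L\\L^*&X'\end{pmatrix},\qquad L_{1j}=\frac{i\gamma(v_j)}{\sqrt n},\quad L_{2j}=\frac{i\gamma(w_j)}{\sqrt n}\quad(3\le j\le n).$$
The vectors $v_j,w_j$ are independent $N(0,m^{-1}I_m)$, and they are independent of $X'$. Let $V$ be the matrix with these vectors as columns, and put
$$J=\kappa^2\sum_j(v_jw_j^\tp-w_jv_j^\tp).$$
We have $\|V\|\le1+\sqrt{2/c}+o(1)$ in probability \cite[Theorem II.13]{DS}, and $\|J\|\le\kappa^2\|V\|^2$. With probability tending to one, therefore, $\|V\|\le1/\kappa$ and $\|J\|\le1$. Also, in probability and uniformly in $j$,
\begin{equation}\label{good}
|v_j|\to1,\qquad|w_j|\to1,\qquad v_j^\tp w_j\to0,\qquad v_j^\tp Jw_j\to\kappa^2 .
\end{equation}
For the last relation, note that the $j$th term of $J$ contributes $\kappa^2+o(1)$. Given $v_j,w_j$, the other terms contribute a sum of independent centered variables, with $L^4$ norm $O(\sqrt n/m)=O(n^{-1/2})$. A union bound then applies. From now on we fix vectors with all these properties and write $\E'$ for the expectation over $X'$.

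Since $J$ is a real antisymmetric contraction, there is a state $\varphi$ on $\mathcal A$, called quasi-free, such that
$$\varphi(\gamma(v)\gamma(w))=v^\tp w+iv^\tp Jw$$
and, for elements $\xi_l$ linear in the generators,
$$\varphi(\xi_1\xi_2\xi_3\xi_4)=\varphi(\xi_1\xi_2)\varphi(\xi_3\xi_4)-\varphi(\xi_1\xi_3)\varphi(\xi_2\xi_4)+\varphi(\xi_1\xi_4)\varphi(\xi_2\xi_3).$$
Indeed, take an orthonormal basis in which the only nonzero entries of $J$ are $J_{2l-1,2l}=-J_{2l,2l-1}=t_l$. The density $\prod_l(1-it_l\gamma_{2l-1}\gamma_{2l})$ then defines such a state. Represent $\varphi$ by a unit vector $\Psi\in\mathcal S\otimes\mathcal S$. The extra tensor factor does not change any spectrum. Put
$$\zeta=2^{-1/2}(1,-i)^\tp\otimes\Psi .$$

Let $Y_k=L(X')^kL^*$. By Lemma \ref{wick},
\begin{equation}\label{fact}
\|\E'Y_{k_1}\cdots Y_{k_t}-\bar Y_{k_1}\cdots\bar Y_{k_t}\|=O(1/n),
\end{equation}
where the operators
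$$\bar Y_k=\frac1n\sum_jc_{k,j}\begin{pmatrix}|v_j|^2&\gamma(v_j)\gamma(w_j)\\\gamma(w_j)\gamma(v_j)&|w_j|^2\end{pmatrix}$$
have bounded norm. Let $R$ be the upper right entry of $\bar Y_k$. By \eqref{good}, $\varphi(R)\to i\kappa^2\mu_k$. By the four-point formula and the Cauchy--Schwarz inequality, both $\varphi(R^*R)$ and $\varphi(RR^*)$ differ from $|\varphi(R)|^2$ by at most
$$C_kn^{-2}\|V^\tp(1+iJ)V\|_{\rm HS}^2=O(1/n).$$
It follows that
\begin{equation}\label{eig}
\|\bar Y_k\zeta-(1+\kappa^2)\mu_k\zeta\|\to0 .
\end{equation}

As a formal series in $1/z$, the upper left block of $(z-X^\circ)^{-1}$ is $(z-2r-\sum_kY_kz^{-k-1})^{-1}$. Consider the spectral measure of $X^\circ$ at $\zeta\oplus0$, averaged over $X'$. By \eqref{fact} and \eqref{eig}, its moments converge to those of the probability measure with Stieltjes transform
$$\frac1{z-2r-(1+\kappa^2)G(z)} .$$
The limit has compact support, so the convergence is also weak. At $z=\theta+\sigma^2/\theta$ with $\theta>\sigma$, the denominator equals $((\theta-r)^2-\kappa^2)/\theta$. Hence the limit has an atom at
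$$z_\kappa=r+\kappa+\frac{\sigma^2}{r+\kappa}.$$
For each $\delta>0$, the lower limit of $\Prob(\lmax(X^\circ)>z_\kappa-\delta)$ is at least the mass of this atom. Letting $\kappa$ increase to $1/(1+\sqrt{2/c})$ proves \eqref{low}.

\subsection{Necessity of the condition $m/n\to0$}

Suppose that $m/n\ge c>0$ along a subsequence. Take $r=1$ and $s=1/(1+\sqrt{2/c})$. Then $\theta=1+s^2>\sigma$. By \eqref{low}, applied along the subsequence, $\lmax(X_n)$ does not tend to $2\sigma$. This completes the proof of Theorem \ref{th1}.

If $m/n\to\infty$ and $r>0$, then \eqref{low} with $c=\infty$ gives $\liminf\lmax(X_n)\ge\lambda_*$. If $r=0$, the semicircle law gives the same bound. This completes the proof of Theorem \ref{th2}.

\subsection{The proof of Theorem \ref{th3}}

Again let $s=1$. There are now enough generators to adapt the test vector to all rows at once.

\medskip\noindent{\bf Step 1: reduction to orthonormal entries.}
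Write $\Gamma=\sum_\alpha T_\alpha\gamma(v_\alpha)$. Since $m/n^2\to\infty$, there are numbers $\kappa=\kappa_n\to1$ such that, with probability tending to one, the Gram matrix of the $v_\alpha$ is at least $\kappa^2I$ \cite[Theorem II.13]{DS}. As $m\ge n^2$, we can then write $v_\alpha=\kappa v^\circ_\alpha+v'_\alpha$, where the $v^\circ_\alpha$ are orthonormal and orthogonal to all the $v'_\beta$. Conjugation by a product of unitaries $i\gamma(f)\gamma_0$ fixes each $\gamma(v^\circ_\alpha)$ and changes the sign of each $\gamma(v'_\alpha)$. By convexity of $\lmax$,
$$\lmax(X)\ge\lmax(D+\kappa\Gamma^\circ),\qquad\Gamma^\circ=\sum_\alpha T_\alpha\gamma(v^\circ_\alpha).$$
The right side does not depend on the orthonormal family. Let $\ell$ be its lower limit. We must show that $\ell\ge z_*$, and we may assume $\ell<\infty$.

Deleting a row and a column, or decreasing $D$, cannot increase $\lmax$. So we may assume that $n$ is even and that $d_{2l-1}=d_{2l}$ for all $l$. Then $D$ has an orthonormal complex eigenbasis $f_1,\dots,f_n$ with $f_{j'}=\bar f_j$, where $j'=n+1-j$. Let $d_j$ now denote the eigenvalue at $f_j$. We put the largest pair first, so that $d_1\to2r$. We order the other pairs so that, for each interval $I\subset[0,1]$ of positive length, the empirical distribution of the $d_j$ with $j/n\in I$ tends to $\nu_r$. A uniformly random order has this property.

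\medskip\noindent{\bf Step 2: moments at a vacuum vector.}
Put $\xi_{jk}=f_j^*\Gamma^\circ f_k\in\mathcal A$. Then $\xi_{jk}^*=\xi_{kj}$, and \eqref{T1} gives
\begin{equation}\label{car}
\xi_{jk}\xi_{lt}+\xi_{lt}\xi_{jk}=\frac2n\big(\delta_{jt}\delta_{kl}-\delta_{jl'}\delta_{kt'}\big).
\end{equation}
The diagonal entries have norm $n^{-1/2}$ and may be discarded. The $\xi_{jk}$ with $j<k$ anticommute and have square zero, so they annihilate a common unit vector $\Omega$. (This is the analogue for the orthogonal group of the highest weight vector in \cite{Sh}.) Expectations at $\Omega$ obey the fermionic Wick formula. The two-point function $\langle\Omega,\xi_{jk}\xi_{lt}\Omega\rangle$ equals \eqref{car} for $j<k$ and vanishes for $j>k$.

Expand a moment of $D+\kappa\Gamma^\circ$ at $f_j\otimes\Omega$ over closed walks and pairings. After identifying each index $k$ with $k'$, paired steps cross the same edge. As in Lemma \ref{wick}, the walks that do not go once around a tree contribute $O(1/n)$. On a tree the pairing is noncrossing and has sign $+1$. At a leaf, the second term of \eqref{car} vanishes, because the two ends of the edge are not identified. So, removing leaves, we find that an edge from a parent $k$ to a child $l$ has weight $2\kappa^2/n$ if $k<l$, and weight $0$ otherwise.

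Thus each fixed moment agrees, up to $o(1)$ uniformly in $j$, with that of the probability measure whose Stieltjes transform $h_j$ is defined by
$$h_j=\frac1{\omega_j-d_j},\qquad\omega_j=z-\frac2n\sum_{k>j}h_k .$$
Downward induction gives $|h_j|\le1$ for $|z|\ge\|D\|+3$. So these measures are supported in a fixed compact set.

\medskip\noindent{\bf Step 3: the limit.}
We have $\omega_n=z$ and $\omega_{j-1}=\omega_j-\frac2n(\omega_j-d_j)^{-1}$. Let $z$ be real and large. By the equidistribution of the $d_j$, the function $t\mapsto\omega_{\lceil tn\rceil}$ converges uniformly to the solution of $d\omega/dt=2G_0(\omega)$ that equals $z$ at $t=1$. Hence $\omega_1$ tends to the number $\omega(z)$ given by
\begin{equation}\label{ode}
\int_{\omega(z)}^z\frac{dy}{G_0(y)}=2 .
\end{equation}
The spectral measure averaged over $j$ and the spectral measure at $j=1$ therefore have weak limits, with Stieltjes transforms
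$$\frac{z-\omega(z)}2\qquad\text{and}\qquad\frac1{\omega(z)-2r}.$$
Both limits are supported in $(-\infty,\ell]$, so both transforms are analytic and positive on $(\ell,\infty)$. Thus $\omega$ extends analytically to this interval, with $2r<\omega(z)<z$, and \eqref{ode} continues to hold there. In particular $\int_{2r}^zdy/G_0(y)>2$ for all $z>\ell$. Since $1/G_0(y)=(y+\sqrt{y^2-4r^2})/2$, this says that $\ell\ge z_*$.

It remains to compare $z_*$ with $\lambda_*$. Let $\theta=r+1$. By \eqref{star}, the interval $[2r,\lambda_*]$ has length $2/\theta$ and midpoint $\theta+r^2/\theta$. By \eqref{G}, the value of $1/G_0$ at this midpoint is $\theta$. For $r>0$ the function $1/G_0$ is strictly concave, so
$$\int_{2r}^{\lambda_*}\frac{dy}{G_0(y)}<\frac2\theta\cdot\theta=2 .$$
Hence $z_*>\lambda_*$, and Theorem \ref{th3} is proved.

\end{document}
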